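# On-line Learning with a Predictive Environment and the Price of Foresight

Claude

*Autonomous unpublished manuscript*

## Abstract

In Maass's model for randomized learning from counterexamples, the environment fixes a target concept and then sees all coin tosses of the learner, including future ones. We determine how much this foresight can cost for finite concept classes $\mathcal C$, when all hypotheses must belong to $\mathcal C$.

Compared with an adaptive environment that sees only the past and the present, an environment that sees $w$ steps ahead raises the optimal expected number of errors by a factor of at most $w+1$. We construct explicit classes for which the factor is $(1-o(1))(w+1)$ for every fixed $w$. Thus a single step of foresight can asymptotically double the number of errors.

For the same classes, $R$ expected errors suffice against an adaptive environment and $\log|\mathcal C|=O(R)$, but unlimited foresight forces $\Omega(R^2/\log^{15}R)$ expected errors. Up to powers of $\log R$, no class has a larger gap.

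## 1 INTRODUCTION

We start from the usual model for learning from counterexamples ([A], [L]). A concept class $\mathcal C\subseteq 2^X$ with $|\mathcal C|\ge 2$ is given over a finite domain $X$, and the environment fixes a target $C_T\in\mathcal C$. At step $t$ the learner proposes a hypothesis $H_t\in\mathcal C$. If $H_t=C_T$, the process ends. Otherwise the learner has made an *error*, and it receives a counterexample $x_t\in H_t\triangle C_T$. The optimal worst case number of errors of a deterministic learner is $\mathrm{LC}(\mathcal C)$. If arbitrary subsets of $X$ are allowed as hypotheses, one obtains $\text{LC-ARB}(\mathcal C)$, the Littlestone dimension of $\mathcal C$.

Maass [M] showed that the value of randomization depends on what the environment knows. If the environment is *oblivious*, i.e. fixes a sequence of examples in advance, then the optimal expected number of errors satisfies $\text{RLC-OBL}(\mathcal C)\le\ln|\mathcal C|$. This bound survives if the environment is shown each hypothesis after it has been refuted. Maass contrasted this with a model RLC in which the environment is *predictive*: once the target is fixed, it sees all coin tosses that the learner will ever make. For this model he proved

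$$\mathrm{RLC}(\mathcal C)\ \ge\ \frac{\mathrm{LC}(\mathcal C)}{2\lceil\log|\mathcal C|\rceil}.$$

As Remark 2.2 of [M] points out, the model RLC gives the environment two new powers at once: it knows the current hypothesis, and it knows the future ones. The first is the normal power of an oracle for equivalence queries. In this paper we measure the second.

Let $\rho_1,\rho_2,\ldots$ be independent infinite strings of fair random bits. A *randomized learner* computes $H_t\in\mathcal C$ from $\rho_1,\ldots,\rho_t$ and $x_1,\ldots,x_{t-1}$. We take this function to be defined for all sequences of points. An *environment with foresight* $w\in\{0,1,\ldots,\infty\}$ knows the learner's program. It fixes $C_T$ before any coin is tossed, and it chooses $x_t$ as a function of $\rho_1,\ldots,\rho_{t+w}$. We set

$$\mathrm{RLC}_w(\mathcal C):=\inf_{\text{learners}}\ \ \sup_{\text{environments with foresight }w}\ E(\text{number of errors}).$$

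By averaging, this value does not change if the environment uses private random choices, including a random target.

Foresight $0$ describes the ordinary *adaptive* environment. Foresight $\infty$ is the model RLC, since fixing all $\rho_t$ leaves a deterministic learner that is known to the environment. We have

$$\text{RLC-OBL}\le \mathrm{RLC}_0\le\mathrm{RLC}_1\le\cdots\le\mathrm{RLC}_\infty=\mathrm{RLC}\le\mathrm{LC}.$$

The first inequality holds because a learner may discard all examples that agree with its current hypothesis. A fixed sequence of examples then acts as an environment with foresight $0$.

There is a crude defence against foresight $w$. The learner repeats each hypothesis $w+1$ times, uses only the first counterexample, and continues once the exposed coins have gone by. Our main result is that in general nothing better is possible. For all integers $0\le v\le w$,

$$\sup_{\mathcal C}\ \frac{\mathrm{RLC}_w(\mathcal C)}{\mathrm{RLC}_v(\mathcal C)}=\frac{w+1}{v+1}.$$

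In section 2 we give upper bounds that hold for every class. In section 3 we construct one family of classes that yields this equality and also separates $\mathrm{RLC}_0$ from $\mathrm{RLC}$ almost quadratically. In section 4 we compare these results with earlier work. We write $\log$ for the binary logarithm and $[n]$ for $\{1,\ldots,n\}$.

## 2 ERROR BOUNDS FOR ON-LINE LEARNING WITH AN ENVIRONMENT THAT HAS FORESIGHT

**Theorem 2.1.** For any finite concept class $\mathcal C$ and integers $0\le v\le w$,

$$\mathrm{RLC}_w(\mathcal C)\le\frac{w+1}{v+1}\cdot\mathrm{RLC}_v(\mathcal C).$$

**Proof.** Set $\alpha:=(w+1)/(v+1)$ and $t_i:=1+\lfloor(i-1)\alpha\rfloor$. Given a learner $B$, let $B'$ propose the $i$-th hypothesis of $B$ at steps $t_i,\ldots,t_{i+1}-1$. It passes $\rho_{t_i}$ and $x_{t_i}$ to $B$ as the $i$-th random string and counterexample.

Fix the random strings that $B'$ does not use. Since $t_{i+v+1}=t_i+w+1$, an environment with foresight $w$ against $B'$ induces an environment with foresight $v$ against $B$. If $B$ makes $N$ errors, then $B'$ makes $\lfloor N\alpha\rfloor$ errors. ∎

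Bounds that do not depend on $w$ follow from known results.

**Theorem 2.2.** For any finite concept class $\mathcal C$, with $R:=\mathrm{RLC}_0(\mathcal C)$,

$$\mathrm{LC}(\mathcal C)\le\lceil(2R+1)\ln|\mathcal C|\rceil\qquad\text{and}\qquad \mathrm{LC}(\mathcal C)=O(R^2\log(R+2)).$$

Hence both bounds hold for every $\mathrm{RLC}_w(\mathcal C)$.

**Proof.** Call a set of labeled examples *unrealizable* if no concept in $\mathcal C$ is consistent with it. Let $K$ be the largest size of a minimal unrealizable set. This is the strong consistency dimension, or dual Helly number, of $\mathcal C$. We use three results:

- $\mathrm{LC}(\mathcal C)\le\lceil K\ln|\mathcal C|\rceil$, by Balcázar, Castro, Guijarro and Simon [BCGS];
- $\mathrm{LC}(\mathcal C)=O(\text{LC-ARB}(\mathcal C)\cdot K\log K)$, by Hanneke, Livni and Moran [HLM];
- $\text{LC-ARB}(\mathcal C)\le 2\cdot\text{RLC-OBL}(\mathcal C)$, by Littlestone (Theorem 2.6 in [M]).

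The third gives $\text{LC-ARB}(\mathcal C)\le 2R$. It remains to show $K\le 2R+1$, which follows from the usual argument for singletons.

Let $\{e_1,\ldots,e_K\}$ be a minimal unrealizable set. The environment draws $i\in[K]$ uniformly and takes a target that violates only $e_i$. It answers each hypothesis with the first $e_j$ which that hypothesis violates, as long as $j\ne i$. For fixed coins of the learner, the sequence of indices $j$ produced by always answering in this way does not depend on $i$. If $i$ is its $h$-th distinct value, at least $h-1$ errors occur. If $i$ never occurs, there are infinitely many errors. Thus $R\ge(K-1)/2$. ∎

**Remark 2.3.**

(a) Foresight is worthless for the two families whose RLC is computed in [M]. For $2^{[n]}$ one has $\text{RLC-OBL}=\mathrm{RLC}=n/2$. For the singletons over $[n]$ one has $\mathrm{RLC}=(n-1)/2$, and the preceding proof gives the same lower bound for $\mathrm{RLC}_0$.

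(b) If arbitrary hypotheses are allowed, foresight costs at most a factor $2$, since the proof of Littlestone's lower bound also applies to such learners.

## 3 THE POWER OF FORESIGHT

Let $k$ be a sufficiently large integer, and set

$$n:=2^k,\qquad d:=k^2,\qquad m:=\lceil n/k^5\rceil.$$

A *cell* is a pair $(l,z)\in[n]\times[m]$, with *row* $l$ and *column* $z$. A word $u$ over the alphabet $[m]$, of length $0\le|u|\le n-1$, is *simple* if it can be cut into at most $k$ consecutive pieces, each with at most $d$ distinct letters. Its *graph* is the set of cells $\mathrm{gr}(u):=\{(l,u(l))\mid 1\le l\le|u|\}$. The domain $X$ is the disjoint union of the set of cells and the set of simple words.

A pair $(j,P)$, where $0\le j\le n-1$ and $P$ is a set of cells, is *admissible* if

1. $|P|\le kn$,
2. $P$ contains the graph of a simple word of length $j$, and
3. $P$ contains a cell in row $j+1$.

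We define

$$C(j,P):=P\cup\{u\mid u\text{ is simple},\ |u|\le j,\ \mathrm{gr}(u)\subseteq P\},$$

$$\mathcal C_n:=\{C(j,P)\mid (j,P)\text{ is admissible}\}.$$

Words with two distinct letters are simple, and there are at most $n(nm+1)^{kn}$ admissible pairs. Hence

$$n-1\le\log|\mathcal C_n|\le 3nk^2. \tag{1}$$

Condition 3 makes a learner who knows a word of length $j$ guess a cell in the next row. If the guess is right, the environment must eventually reveal a longer word, provided the target contains one. If the guess is wrong, the environment may say so. It may also bluff, by revealing a longer word anyway.

**Theorem 3.1.** $\mathrm{RLC}_0(\mathcal C_n)\le(1+O(1/k))\cdot nk^2$.

**Proof.** The learner treats the columns as arms of a bandit, and a longer word as a reward. Within one piece of a simple word of the target, some set of at most $d$ columns contains a right guess for every row. The learner can therefore achieve a reward rate of about $1/d$, while only $n$ rewards are available.

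Let $C_T=C(J,P)$, and set $\gamma:=1/k$ and $\eta:=\gamma^2/m$. The learner maintains a number $j\le J$, a set $Q\subseteq P$ that contains the graph of a simple word of length $j$, and a distribution $p$ on $[m]$. Initially $j=0$, $Q=\emptyset$, and $p$ is uniform.

The learner proceeds in *trials*. It begins a trial by drawing $z$ from $p$, using unread bits of the current random string. It sets $c:=(j+1,z)$ and repeats the following.

If $|Q\cup\{c\}|>kn$, the trial *fails*. Note that $c\notin P$ in this case. Otherwise the learner proposes $C(j,Q\cup\{c\})\in\mathcal C_n$. All elements of this hypothesis except possibly $c$ belong to $C_T$, so there are three kinds of counterexample.

(a) The counterexample is $c$. Then the trial *fails*.

(b) It is another cell, or a word of length at most $j$. The learner adds this cell, or the graph of this word, to $Q$. The trial continues with the same $c$.

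(c) It is a word $u$ with $|u|>j$. The learner adds $\mathrm{gr}(u)$ to $Q$ and sets $j:=|u|$. The trial *succeeds*.

A trial that ends with the correct hypothesis also counts as a success. After each success, and at no other time, $p$ is replaced by

$$p'(a):=(1-\eta)\,p(a)+\eta(1-\gamma)\cdot\mathbf 1[a=z]+\eta\gamma/m.$$

This preserves the bound $p(a)\ge\gamma/m$.

Every error of kind (b) enlarges $Q$. Hence the number of errors is at most $kn$ plus the number of trials. A trial with $c\in P$ always succeeds, and each row has at most one successful trial.

To count the trials, take a simple word of length $J$ whose graph lies in $P$, and append the column of a cell of $P$ in row $J+1$. The resulting word $y$ consists of at most $k+1$ pieces with at most $d$ distinct letters each. Consider one piece, with set of rows $W$ and set of letters $\Lambda$. The trials whose cell $c$ lies in a row of $W$ are consecutive. Let $N_W$ be their number.

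For such a trial put $z^*:=y(j+1)$, and define its *gain* by

$$g:=\mathbf 1[z=z^*]\cdot\ln\Big(1+\frac{\eta(1-\gamma)}{p(z^*)}\Big),$$

where $j$ and $p$ are taken at the start of the trial. The potential $\Phi:=\sum_{a\in\Lambda}\ln p(a)$ always lies between $-d\ln(m/\gamma)$ and $0$. A failed trial has gain $0$ and leaves $\Phi$ unchanged. A successful trial changes $\Phi$ by at least $g+d\ln(1-\eta)$. Therefore, in every run, the gains of these trials sum to at most

$$d\ln(m/\gamma)+|W|\cdot\frac{d\eta}{1-\eta}. \tag{2}$$

Since the environment has foresight $0$, the column $z$ has distribution $p$ conditioned on the run before the trial. Moreover $x:=\eta(1-\gamma)/p(z^*)\le\gamma$, so that $\ln(1+x)\ge(1-\gamma)x$. Thus each trial has conditional expected gain at least $\eta(1-\gamma)^2$. It follows that $\eta(1-\gamma)^2E(N_W)$ is at most (2).

Summing over the pieces, the expected number of trials is at most

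$$\frac{d}{(1-\gamma)^2}\Big((k+1)\,mk^2\ln(mk)+\frac{n}{1-\eta}\Big)=(1+O(1/k))\cdot nk^2.$$

The additional $kn$ errors are absorbed in the $O(1/k)$ term. ∎

**Theorem 3.2.** Let $s\in[k]$, and let $w\ge0$ be an integer with $w+1\le n^{s/(s+1)}/k^{12}$. Then

$$\mathrm{RLC}_w(\mathcal C_n)\ge\Big(1-\frac4k\Big)\cdot\frac{w+1}{s}\cdot nk^2.$$

**Proof.** The environment inspects $w+1$ guesses at a time. It either rejects all of them, or moves on to the next row before any of them is answered. It has to move on when one of the guesses is right. It also moves on at other times, with probabilities chosen so that its decisions do not reveal which columns are useful.

We first describe a random target and this strategy precisely. Fix any randomized learner.

*The target.* For $i\in[n-1]$, let $2^{\nu(i)}$ be the largest power of $2$ that divides $i$, and set

$$I_i:=\{i-2^{\nu(i)}+1,\ldots,i\}.$$

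Intervals of equal length are disjoint, so each row lies in at most $k$ intervals. If $l\in I_i$, then $i\ge l$. The binary expansion of $j\le n-1$ gives a partition of $[j]$ into at most $k$ intervals $I_i$, all with $i\le j$.

The environment draws the following variables independently and uniformly, for $i\in[n-1]$, $a\in[d]$ and $l\in I_i$:

$$Y(i,a)\in[m],\qquad \sigma(i,l)\in[d],\qquad U(i,l,a)\in[0,1].$$

It sets

$$P:=\{(l,\,Y(i,\sigma(i,l)))\mid i\in[n-1],\ l\in I_i\}\cup\{(n,1)\}.$$

For $0\le j\le n-1$, let $u_j$ be the word of length $j$ whose $l$-th letter is $Y(i,\sigma(i,l))$, where $I_i$ is the interval containing $l$ in the partition of $[j]$. Then $u_j$ is simple and $\mathrm{gr}(u_j)\subseteq P$. Furthermore, $u_j$ depends only on variables with first index at most $j$. Since $|P|\le kn$, the pair $(n-1,P)$ is admissible. The target is $C_T:=C(n-1,P)$.

*Replies.* For $l\in[n-1]$, define the *$l$-reply* to a hypothesis $C(j,P')$ as follows. If $j<l-1$, it is the word $u_{l-1}$. Otherwise it is the leftmost cell of $P'$ in row $l$, which exists by admissibility. An $l$-reply is a genuine counterexample unless it is a cell of $P$.

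*Stages.* The environment goes through stages $l=1,\ldots,n-1$. The *candidates* of stage $l$ are the pairs $(i,a)$ with $l\in I_i$ and $a\in[d]$. There are at most $k^3$ of them. Set

$$\lambda:=\frac1{d-s+1}.$$

A stage consists of *attempts*. An attempt at step $t$ proceeds as follows.

1. The environment computes the $l$-replies to $H_t,\ldots,H_{t+w}$, on the assumption that these replies are given. Foresight $w$ suffices for this. A candidate $(i,a)$ is *touched* if the cell $(l,Y(i,a))$ is among the replies.

2. If more than $s$ distinct candidates have now been touched in this stage, the environment *gives up*.

3. Otherwise it runs $s$ tests, stopping at the first *alarm*. It first tests the candidates that were touched for the first time in this stage, in lexicographic order. The remaining tests are dummies, each of which raises an alarm independently with probability $\lambda$.

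4. If there is an alarm, the attempt *fails*, and no reply is given. Otherwise it *succeeds*, and the environment gives the $w+1$ replies.

To define the test of a candidate $(i,a)$, let $h\le s-1$ be the number of candidates with the same $i$ that were tested earlier in this stage. The test raises an alarm if $a=\sigma(i,l)$ or $U(i,l,a)<\beta_h$, where

$$\Big(1-\frac1{d-h}\Big)(1-\beta_h)=1-\lambda.$$

Since $1/(d-h)\le\lambda$, we have $\beta_h\in[0,1]$.

A stage ends with its first failed attempt or its $k^3$-th successful attempt. After the last stage, or after giving up, the environment supplies arbitrary genuine counterexamples.

Suppose that a reply in a successful attempt were a cell of $P$. Then some candidate $(i,\sigma(i,l))$ would have been touched. Its test would have raised an alarm, in this attempt or earlier in the stage, which is impossible. Hence the strategy is legal, and every successful attempt causes $w+1$ errors. For the analysis we let the stages run on even if the current hypothesis is correct; no further attempt can succeed in that case.

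*The probability of an alarm.* Up to the end of stage $l$, the variable $\sigma(i,l)$ is used only in the tests of stage $l$, because it does not enter $u_0,\ldots,u_{l-1}$. After $h$ such tests without an alarm, it is uniformly distributed on the $d-h$ untested indices. By the choice of $\beta_h$ we obtain:

> $(*)$ A test of $(i,a)$ in stage $l$ raises an alarm with probability exactly $\lambda$, conditioned on the results of all earlier tests and on all underlying random variables other than $\sigma(i,l)$ and $U(i,l,\cdot)$.

*The probability of giving up.* Fix a stage $l$. Condition on the learner's coins and on all variables $Y,\sigma,U$ with first index less than $l$. Call these the *old data*, and call a candidate $(i,a)$ *old* if $i<l$. Let $Y^+$ be the family of all $Y(i,a)$ with $i\ge l$. It is independent of the old data.

A *record* $\tau$ lists the outcomes, success or failure, of all attempts in stages $1,\ldots,l-1$. Consider one of these attempts. The old data and the preceding outcomes determine its replies. They also determine the number $q$ of old candidates that it touches for the first time, and the results of their tests.

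Assign to this attempt the number $\pi:=0$ if the old candidates alone exceed the limit $s$ in its stage, or if one of them raises an alarm. Otherwise assign

$$\pi:=(1-\lambda)^{s-q}.$$

These numbers do not depend on $Y^+$. Let $\mu$ be the distribution on records that results if every attempt succeeds with its assigned probability $\pi$ and the environment never gives up.

Now condition on $Y^+$ as well. If the environment reaches an attempt and does not give up there, then by $(*)$ the attempt succeeds with probability exactly $\pi$. Indeed, a test of a candidate that is not old behaves like a dummy test. Whether the environment gives up along a given record is determined by that record, the old data and $Y^+$. Consequently

$$\Pr(\text{stage }l\text{ is reached with record }\tau\mid\text{old data},\,Y^+)\in\{0,\ \mu(\tau)\}. \tag{3}$$

The old data and $\tau$ also determine the $k^3(w+1)$ replies that would be given in stage $l$ if all its attempts succeeded. Let $F(\tau)$ be the set of columns of the cells among them. The environment can give up in stage $l$ only if more than $s$ candidates of that stage satisfy $Y(i,a)\in F(\tau)$.

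All candidates of stage $l$ have $i\ge l$. For fixed $\tau$, the probability of this event over $Y^+$ is therefore at most

$$\Big(k^3\cdot\frac{k^3(w+1)}{m}\Big)^{s+1}\le\Big(\frac{k^{11}(w+1)}{n}\Big)^{s+1}\le\frac1{n\,k^{s+1}}.$$

By (3) and $\sum_\tau\mu(\tau)=1$, the same bound holds for the probability of giving up in stage $l$. Summing over the stages, we get

$$\Pr(\text{the environment gives up})\le k^{-(s+1)}. \tag{4}$$

*The number of errors.* Imagine that after giving up the environment completes the stages on paper, with $s$ dummy tests per attempt. By $(*)$, every attempt of this extended process succeeds with conditional probability $\theta:=(1-\lambda)^s$. Note that $\theta\ge1-s\lambda$ and $\theta^{k^3}\le e^{-k}$. The expected number of successes in one stage is thus

$$\sum_{b=1}^{k^3}\theta^b\ \ge\ \frac{1-s\lambda}{s\lambda}\,(1-e^{-k})\ =\ \frac{d-2s+1}{s}\,(1-e^{-k})\ \ge\ \frac{k^2}{s}\Big(1-\frac2k-e^{-k}\Big).$$

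By (4), successes that exist only on paper contribute at most $k^3\cdot k^{-(s+1)}\le k/s$ to this expectation. Hence the expected number of errors is at least

$$(w+1)(n-1)\,\frac{k^2}{s}\Big(1-\frac3k-e^{-k}\Big)\ \ge\ \Big(1-\frac4k\Big)\frac{w+1}{s}\,nk^2.\qquad∎$$

**Corollary 3.3.** Uniformly for all integers $w\ge 0$ with $w+1\le\sqrt n/k^{12}$,

$$\mathrm{RLC}_w(\mathcal C_n)=(1\pm O(1/k))\cdot(w+1)\,nk^2.$$

Hence for all integers $0\le v\le w$, the supremum of $\mathrm{RLC}_w(\mathcal C)/\mathrm{RLC}_v(\mathcal C)$ over finite concept classes is $(w+1)/(v+1)$.

**Proof.** The lower bound is Theorem 3.2 with $s=1$. The upper bound follows from Theorems 2.1 and 3.1. For fixed $v$ and $w$, let $k\to\infty$ and compare with Theorem 2.1. ∎

**Corollary 3.4.** Uniformly for all $w\in\{0,1,\ldots,\infty\}$,

$$\Omega\big(nk\cdot\min\{w+1,\ n/k^{12}\}\big)\ \le\ \mathrm{RLC}_w(\mathcal C_n)\ \le\ O\big(nk^2\cdot\min\{w+1,\ nk^2\}\big).$$

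In particular, for $R:=\mathrm{RLC}_0(\mathcal C_n)$ one has $\log|\mathcal C_n|=O(R)$ and

$$\mathrm{RLC}(\mathcal C_n)=\Omega\Big(\frac{R^2}{\log^{15}R}\Big),\qquad \frac{\mathrm{RLC}(\mathcal C_n)}{R}=\Omega\Big(\frac{\log|\mathcal C_n|}{(\log\log|\mathcal C_n|)^{15}}\Big).$$

**Proof.** We have $n^{k/(k+1)}\ge n/2$. Apply Theorem 3.2 with $s=k$ to the foresight $w'\le w$ defined by $w'+1=\min\{w+1,\lfloor n/(2k^{12})\rfloor\}$. This gives the lower bound. The upper bound follows from Theorems 2.1, 2.2 and 3.1 together with (1). For the last claims use (1) and $R=\Theta(nk^2)$. ∎

Thus the classes $\mathcal C_n$ meet all three upper bounds of section 2, up to powers of $\log n$.

**Remark 3.5.**

(a) The environment of Theorem 3.2 never inspects the coins themselves. It only needs to know how the learner would react to the next $w$ replies.

(b) All attempts begin at steps $t\equiv1\pmod{w+1}$. Suppose that a learner draws fresh random bits only at these steps, for example by reseeding a generator, and that the bits become public when drawn. Then the lower bound of Theorem 3.2 holds for this learner against an environment with foresight $0$.

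## 4 COMPARISONS WITH OTHER MODELS AND METHODS

Section 3 of [M] evaluates randomization against an environment that is both adaptive and predictive. Our results show that these two properties have to be distinguished. For $\mathcal C_n$, both LC and RLC equal $n^2$ up to powers of $\log n$, so the model RLC assigns almost no value to randomization. Against an environment that is only adaptive, however, $O(n\log^2n)$ expected errors suffice. We do not address how large the gap between LC and RLC itself can be.

The closest later work is that of Gavinsky and Owshanko [GO]. They showed that in exact learning an oracle gains no power from knowing the learner's coins in advance, as far as polynomial learnability is concerned. Corollaries 3.3 and 3.4 show that for hypotheses from $\mathcal C$, any such transfer must in general pay a large price in errors. We know of no earlier class that separates $\mathrm{RLC}_0$ from $\mathrm{RLC}$.

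Other weakenings of the environment restrict how counterexamples are selected. Angluin and Dohrn [AD] consider random counterexamples. Braverman, Livni, Mansour, Moran and Nissim [BLMMN] consider rules that are symmetric in hypothesis and target. Chase and Mehalel [CM] obtain optimal worst case bounds for oblivious sequences when a new hypothesis from $\mathcal C$ may be drawn after every example. In our model every counterexample is permitted, and only the time at which coins become known varies. Comparisons between adversaries of different strength are also classical in competitive analysis [BBKTW].

Several of our tools come from elsewhere. The update in Theorem 3.1 is a linear reinforcement rule in the manner of Bush and Mosteller [BM], with uniform exploration added. Its analysis follows the pattern for adversarial bandits with a switching comparator [ACFS]. The intervals $I_i$ are those of Fenwick [F]. Here they ensure that every prefix of the rows carries a simple word, while $P$ stays small and the words already revealed are independent of the columns needed later. The idea of randomizing one's moves so that they disclose no private information is familiar from repeated games with incomplete information [AM].

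Two questions remain. We obtain the factor $(1-o(1))(w+1)$ only for $w$ up to about $\sqrt{\log|\mathcal C|}$, and we do not know whether it can persist for larger $w$. We have also not optimized the powers of $\log n$, and we do not know whether $\mathrm{RLC}(\mathcal C)/\mathrm{RLC}_0(\mathcal C)$ can be $\Omega(\log|\mathcal C|)$.
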